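# Auction design with ambiguity and independent priors: Suboptimality of the all-pay auction beyond two bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study efficient auctions with $n$ maxmin bidders who know that their competitors' types are independent, with marginals in a divergence neighborhood of the seller's belief. For two bidders, Baik and Hwang (2021) proved that the all-pay auction is optimal among efficient winner-favored mechanisms. We show that this fails for every $n\ge3$, under a mild nondegeneracy condition, whereas their result on the first-price auction survives. For nonnegative payments, we find the optimal efficient winner-favored mechanism for every $n$: types above a threshold pay as in the all-pay auction, and types below it pay only when they finish second. In the contamination model, this mechanism earns more than the all-pay auction by a factor exponential in $n$. When subsidies are allowed and priors are i.i.d. from a contamination or $\phi$-divergence neighborhood, the optimal revenue in this class converges to the fraction $1-\sum_{k\ge1}k^{k-1}/(k+1)^{k+1}\approx0.543$ of the surplus, while the all-pay revenue converges to zero.

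## 1. Introduction

This paper examines how the number of bidders affects optimal transfers when bidders have maxmin expected utility preferences (Gilboa and Schmeidler, 1989). An unconstrained seller fully insures such bidders (Bose et al., 2006). Baik and Hwang (2021; henceforth BH) showed that natural constraints on transfers restore familiar formats. In their two-bidder model, the seller can restrict attention to *win-lose dependent* transfers, which depend only on a bidder's own report and on whether she wins. Among efficient mechanisms, the first-price auction is then optimal if losers cannot receive premiums. The all-pay auction is optimal if the mechanism must be *winner-favored*, meaning that a bidder never pays more on winning than on losing.

We ask how far these results extend. BH remark that they carry over to any number of bidders, without specifying the set of priors for that case. Their argument does apply if the profile of competitors is treated as a single object, so that a bidder entertains correlated distributions. Suppose instead that she knows types to be independent and is unsure only about their marginal distributions, as in Lo (1998). We find that the two results then part ways. The first-price result holds for every $n$ (Proposition 3). The all-pay result holds only for $n=2$ (Corollary 1), provided that some type below the highest has a positive worst-case probability of winning.

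The reason is that pessimism about winning can be optimism about finishing second. Consider a bidder of median type with two competitors. The seller expects her to finish second with probability $1/2$. If the bidder fears that each competitor beats her with probability $3/4$, she assigns this event probability $3/8$. Collecting her whole payment in that event therefore raises the seller's revenue from her by one third, at no perceived cost. We show that the change does not move her worst-case belief, so incentives are preserved.

Our first contribution is an exact solution of the optimal transfer problem for the efficient allocation and nonnegative payments (Theorem 1). It covers every $n$ and every constraint under which a loser pays at least a fixed positive fraction of what she would pay as a winner. In the winner-favored case, types above a threshold pay as in the all-pay auction, and the remaining types pay only as runner-up (Corollary 2).

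Our second contribution is to measure what the all-pay auction loses. Proposition 4 gives the rates for nonnegative payments under contamination and relative entropy. BH's winner-favored class also permits subsidies, that is, negative payments. For that class, Theorem 2 gives an upper bound on revenue for every $n\ge3$. In both models the bound is tight to first order as ambiguity vanishes. It is also tight as $n\to\infty$ in the cases shown in Table 1, where the limit involves a constant $\kappa\approx0.543$ that depends on neither the type distribution nor the degree of ambiguity.

| | All-pay auction | Optimum without subsidies | Optimum with subsidies |
|---|---|---|---|
| Contamination | $\sim\bar\theta(1-\eta)^{n-1}$ | $\sim\bar\theta\,\dfrac{1-\eta}{\eta n}$ | $\to\kappa\bar\theta$ (i.i.d. priors) |
| Relative entropy | $e^{-(2+o(1))\sqrt{\eta n}}$ | $\sim\bar\theta\,\dfrac{\log n}{\eta n}$ | $\to\kappa\bar\theta$ |

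**Table 1. Revenues of efficient winner-favored mechanisms as $n\to\infty$.** The degree of ambiguity $\eta$ is fixed. The surplus converges to the highest type $\bar\theta$.

Section 2 describes the model, and Section 3 states and proves the main result. Section 4 treats BH's two classes of transfers. Section 5 allows subsidies. Section 6 reviews related work and concludes.

## 2. Model

### 2.1. Agents and preferences

A seller offers one object to $n\ge2$ bidders, each of whom has $m:=n-1$ competitors. Valuations lie in $\Theta=[\underline\theta,\bar\theta]$, where $0<\underline\theta<\bar\theta$. The seller believes that they are i.i.d. with law $P$, whose distribution function $F$ is continuous and strictly increasing on $\Theta$, with $F(\underline\theta)=0$.

For a single competitor, a bidder considers the distributions in
$$\Delta=\{Q:D(Q\|P)\le\eta\},\qquad \eta>0.$$
The divergence $D$ satisfies BH's axioms. Below, $Q_{\mathcal E}$ is the restriction of $Q$ to a sub-$\sigma$-algebra $\mathcal E$.

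**Assumption D.** For probability measures $Q,P$ on a common $\sigma$-algebra:

- **D1.** $D(P\|P)=0$.
- **D2.** If $Q\ll P$ has bounded density, then $D(\epsilon Q+(1-\epsilon)P\|P)$ is continuous in $\epsilon\in[0,1]$.
- **D3.** $D(Q\|P)<\infty$ implies $Q\ll P$.
- **D4.** $D(Q_{\mathcal E}\|P_{\mathcal E})\le D(Q\|P)$.
- **D5.** Equality holds in D4 if $dQ_{\mathcal E}/dP_{\mathcal E}=dQ/dP$ a.e.

A bidder evaluates a payoff by the infimum of its expectation over a set of priors $\Pi$ on $\Theta^m$. Define
$$\Pi^{\rm IID}:=\{Q^m:Q\in\Delta\},\qquad \Pi^{\rm Ind}:=\{Q_1\times\dots\times Q_m:Q_j\in\Delta\},$$
and let $G(\theta):=\inf_{Q\in\Delta}Q([\underline\theta,\theta])$ be the worst-case probability of beating one competitor.

**Assumption I.** (i) $\Pi^{\rm IID}\subset\Pi\subset\Pi^{\rm Ind}$. (ii) $G(\theta)>0$ for some $\theta<\bar\theta$.

Part (ii) is the nondegeneracy condition; without it, the all-pay auction raises nothing. Assumptions D and I are maintained throughout.

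**Example 1.** BH verify Assumption D in the following cases.

(a) *The $\phi$-divergence* is $\int\phi(dQ/dP)\,dP$ for $Q\ll P$ and infinite otherwise, where $\phi:\mathbb R_+\to\mathbb R$ is convex and continuous and $\phi(1)=0$. Relative entropy corresponds to $\phi(z)=z\log z$ and satisfies Assumption I (ii) for every $\eta$.

(b) *The contamination model* is $\Delta=\{(1-\eta)P+\eta R:R\ll P\}$. We take $\eta\in(0,1)$, so that $G=(1-\eta)F$ below $\bar\theta$. $\square$

For an interior type $\theta$, we write $p=F(\theta)$ and $g=G(\theta)$. We write $g(p)$ when $g$ is viewed as a function of $p$. Let $Q_{\theta,q}$ have $P$-density $q/p$ on $[\underline\theta,\theta]$ and $(1-q)/(1-p)$ elsewhere.

**Lemma 1.** *(i) For interior $\theta$, we have $g<p$, and $Q_{\theta,q}\in\Delta$ for every $q\in[g,p]$. (ii) The function $g(p)$ is continuous on $[0,1)$, and $g(p)/p$ is nondecreasing.*

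*Proof.* See Appendix A.

### 2.2. Mechanism design

As in BH, we consider static direct mechanisms with pure reports. We identify an auction format with its direct mechanism. The allocation rule $x$ is always the efficient one: the highest report wins, and ties are broken at random. Ties have probability zero under every prior. A transfer rule consists of bounded measurable payments $t_i(\theta,\theta_{-i})$.

**Definition 1.** Let
$$u_i(\theta,\hat\theta):=\inf_{\mu\in\Pi}\mathbb E_\mu[\theta x_i(\hat\theta,\cdot)-t_i(\hat\theta,\cdot)],\qquad U_i(\theta):=u_i(\theta,\theta).$$
The transfer rule is *feasible* if $U_i(\theta)\ge\max\{0,u_i(\theta,\hat\theta)\}$ for all $i,\theta,\hat\theta$.

The seller maximizes $\sum_i\int T_i\,dP$, where $T_i(\theta):=\mathbb E_{P^m}[t_i(\theta,\cdot)]$, over the feasible rules in a given class.

**Definition 2.** For $\alpha\in(0,1]$, the class $\mathcal T_\alpha$ consists of the rules such that, for all $i$ and $\theta<\bar\theta$,
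$$x_i(\theta,\theta^w_{-i})=1\ \text{ and }\ x_i(\theta,\theta^l_{-i})=0\quad\Longrightarrow\quad \alpha\, t_i(\theta,\theta^w_{-i})\le t_i(\theta,\theta^l_{-i}).$$
The class $\mathcal T_\alpha^+$ consists of the nonnegative rules in $\mathcal T_\alpha$.

This is BH's Assumption T with $\beta=1$ and $K=0$. The winner-favored class is $\mathcal T_1$. Their leading examples (the all-pay auction, the war of attrition and the sad loser auction) all have nonnegative payments.

Define
$$U_0(\theta):=\int_{\underline\theta}^\theta G(z)^m\,dz,\qquad b(\theta):=\theta G(\theta)^m-U_0(\theta).$$
Since $G$ is nondecreasing, $\underline\theta\,G(\theta)^m\le b(\theta)\le\theta G(\theta)^m$. In the all-pay auction, type $\theta$ pays $b(\theta)$ regardless of the outcome, so its revenue is $R_n^{AP}:=n\int b\,dP$.

## 3. Main Result

### 3.1. Statement

Let $N$ be the number of competitors who report strictly more than a given bidder. Up to ties, she wins when $N=0$ and is the runner-up when $N=1$. If she beats each competitor independently with probability $q$, then $N=k$ has probability
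$$B_k(q):=\binom mk(1-q)^kq^{m-k}.$$
A transfer rule is *rank dependent* if a bidder's payment depends only on her report and $N$. Win-lose dependent rules are those that, in addition, treat all $N\ge1$ alike.

Fix $\alpha$ and let $A(q):=\alpha+(1-\alpha)q^m$. For an interior type, define
$$\rho^W:=\frac{A(p)}{A(g)},\qquad\text{and, if } g>0,\qquad \rho^R:=\frac{B_1(p)}{B_1(g)}=\Big(\frac pg\Big)^{m-1}\frac{1-p}{1-g}.$$
Each ratio is the seller's revenue per unit of the bidder's perceived cost. The first refers to a payment of $1$ on winning and $\alpha$ on losing. The second refers to a payment made only as runner-up.

**Theorem 1.** *Let $n\ge2$ and $\alpha\in(0,1]$. Define $t^*$ as follows. Types with $G(\theta)=0$ pay nothing, type $\bar\theta$ pays $b(\bar\theta)$, and every other type pays*
$$t_i^*(\theta,\cdot)=\begin{cases}\dfrac{b(\theta)}{B_1(g)}\,\mathbf 1\{N=1\}&\text{if }\rho^R>\rho^W,\\[3mm] \dfrac{b(\theta)}{A(g)}\,\big(\mathbf 1\{N=0\}+\alpha\mathbf 1\{N\ge1\}\big)&\text{otherwise.}\end{cases}$$
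*Then $t^*$ is feasible and optimal in $\mathcal T_\alpha^+$, with revenue*
$$n\int_{\{G>0\}}b\,\max\{\rho^W,\rho^R\}\,dP.$$
*Under every optimal rule in $\mathcal T_\alpha^+$, almost every type with $\rho^R>\rho^W$ almost surely pays nothing unless she is the runner-up.*

*Proof.* See Section 3.2.

**Corollary 1.** *For every $\alpha\in(0,1]$, some win-lose dependent rule is optimal in $\mathcal T_\alpha$ if and only if $n=2$. The same holds in $\mathcal T_\alpha^+$. In particular, the all-pay auction is optimal among efficient winner-favored mechanisms if and only if $n=2$.*

*Proof.* See Section 3.2.

BH's proof uses the fact that conditioning a prior's density on the win-lose partition yields another prior. With two or more competitors, the conditioned density is in general not a product. This is the step that fails.

### 3.2. Proof

Fix an interior type $\theta$, and let $\mathbb E_q$ denote expectation under $Q_{\theta,q}^m$. The density of this measure with respect to $P^m$ depends only on $N$. Hence every transfer rule satisfies
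$$\mathbb E_q[t_i(\theta,\cdot)]=\sum_{k=0}^m\tau_kB_k(q),\qquad\text{where }\tau_k:=\mathbb E_{P^m}[t_i(\theta,\cdot)\mid N=k].\tag{1}$$
Setting $q=p$ gives $T_i(\theta)$.

The first proposition adapts the feasibility conditions of Bose et al. (2006) and BH.

**Proposition 1.** *(i) If $t$ is feasible, then for all interior $\theta$ and all $q\in[g,p]$,*
$$\mathbb E_q[t_i(\theta,\cdot)]\le\theta q^m-U_0(\theta).\tag{2}$$
*(ii) Suppose that each of the two extreme types pays the constant $b(\theta)$. Suppose also that, for every interior type, $\mathbb E_g[t_i(\theta,\cdot)]=b(\theta)$ and $Q_{\theta,g}^m$ minimizes her truthful expected payoff over $\Pi$. Then $t$ is feasible.*

*Proof.* (i) A report $\theta'$ wins with probability at least $G(\theta')^m$ under every prior. For $\theta>\theta'$, incentive compatibility therefore gives
$$U_i(\theta)\ge U_i(\theta')+(\theta-\theta')G(\theta')^m.$$
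Summing over increasingly fine partitions and using $U_i(\underline\theta)\ge0$ yields $U_i\ge U_0$. By Lemma 1, $Q_{\theta,q}^m\in\Pi$, so $U_i(\theta)\le\theta q^m-\mathbb E_q[t_i(\theta,\cdot)]$.

(ii) The hypotheses give $U_i=U_0\ge0$. Evaluate a report $\hat\theta$ under $Q^m_{\hat\theta,G(\hat\theta)}$, or under $P^m$ if $\hat\theta$ is extreme. Since $G$ is nondecreasing,
$$u_i(\theta,\hat\theta)\le\theta G(\hat\theta)^m-b(\hat\theta)=U_0(\hat\theta)+(\theta-\hat\theta)G(\hat\theta)^m\le U_0(\theta).\qquad\blacksquare$$

To apply part (ii), we must locate worst-case beliefs. A product prior affects a rank dependent payoff only through the vector $\mathbf q\in[g,1]^m$, where $q_j=Q_j([\underline\theta,\theta])$. Write $\mathbf g=(g,\dots,g)$. If $N_j$ counts the higher competitors other than $j$, then for any function $v$,
$$\frac{\partial}{\partial q_j}\mathbb E_{\mathbf q}[v(N)]=\mathbb E_{\mathbf q}[v(N_j)-v(N_j+1)].\tag{3}$$

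The next proposition says that second place is the best losing rank at which to collect money, and that a moderate charge at that rank leaves the worst-case belief unchanged.

**Proposition 2.** *(i) If $0<q<p<1$, then $B_k(p)/B_k(q)$ is strictly decreasing in $k=0,\dots,m$.*

*(ii) If $g>0$, $f\ge0$ and $f\,(m-1-mg)\le g$, then $\Pr_{\mathbf q}(N=0)-f\Pr_{\mathbf q}(N=1)$ is minimized over $[g,1]^m$ at $\mathbf g$.*

*Proof.* (i) Raising $k$ by one multiplies the ratio by $\frac{q(1-p)}{p(1-q)}<1$.

(ii) By (3), the $j$-th partial derivative is
$$(1+f)\Pr(N_j=0)-f\Pr(N_j=1)=\Pr(N_j=0)\Big[1+f-f\sum_{l\ne j}\frac{1-q_l}{q_l}\Big].$$
The bracket is at least $1-f(m-1-mg)/g\ge0$. $\blacksquare$

*Proof of Theorem 1.* **Step 1: the upper bound.** Let $t\in\mathcal T_\alpha^+$ be feasible, and fix $i$ and an interior $\theta$. Then $\tau_0\ge0$, and $d_k:=\tau_k-\alpha\tau_0\ge0$ for $k\ge1$. Equation (1) becomes
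$$\mathbb E_q[t_i(\theta,\cdot)]=\tau_0A(q)+\sum_{k\ge1}d_kB_k(q).\tag{4}$$
For positive $q\in[g,p)$, Proposition 2 (i) and inequality (2) give
$$T_i(\theta)\le\max\Big\{\frac{A(p)}{A(q)},\frac{B_1(p)}{B_1(q)}\Big\}\,\big(\theta q^m-U_0(\theta)\big).$$
If $g>0$, take $q=g$ to obtain $T_i(\theta)\le b(\theta)\max\{\rho^W,\rho^R\}$. If $g=0$, then $U_0(\theta)=0$, and we let $q\downarrow0$. Since $A(q)\ge\alpha$ and $q^m/B_1(q)=q/(m(1-q))$, we obtain $T_i(\theta)\le0$.

**Step 2: attainment.** The rule $t^*$ is nonnegative, satisfies the constraint of Definition 2, and meets the bounds of Step 1 with equality. It also satisfies $\mathbb E_g[t_i^*(\theta,\cdot)]=b(\theta)$. It remains to check boundedness and the worst-case belief.

For types with $g=0$, and for types in the second case of the formula, the winning payment is at most $\theta$, because $A(g)\ge g^m$. The winning payoff is thus nonnegative and the losing payoff nonpositive, so $\mathbf g$ is a worst case.

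In the first case, the runner-up pays $\theta f$, where
$$f=\frac{b(\theta)}{\theta B_1(g)}\le\frac{g}{m(1-g)}.$$
Hence $f(m-1-mg)\le g$, and Proposition 2 (ii) shows that $\mathbf g$ is a worst case. Moreover, $\rho^R>\rho^W\ge1$ forces $g<1-1/m$, because $B_1$ decreases on $[1-1/m,1]$. Thus $f\le1$, and $t^*$ is bounded. By Proposition 1 (ii), it is feasible.

**Step 3: necessity.** An optimal rule attains the bound of Step 1 for almost every type. If $\rho^R>\rho^W$, then (4) and the strictness in Proposition 2 (i) force $\tau_0=0$ and $d_k=0$ for $k\ge2$. Being nonnegative, the payment vanishes almost surely outside $\{N=1\}$. $\blacksquare$

*Proof of Corollary 1.* Consider a feasible rule in $\mathcal T_\alpha$ for which all $d_k$ equal a common $d\ge0$. This holds for win-lose dependent rules, and for every rule when $n=2$. Whatever the sign of $\tau_0$,
$$T_i(\theta)=\tau_0A(p)+d(1-p^m)\le\rho^W\big[\tau_0A(g)+d(1-g^m)\big]\le\rho^Wb(\theta).$$
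If $n=2$, then $\rho^R<1\le\rho^W$, so $t^*$ is win-lose dependent and attains this bound.

Let $n\ge3$. Since $b>0$ wherever $g>0$, it suffices to find an interval of types with $g>0$ and $\rho^R>\rho^W$. Put $p_0:=\sup\{p:g(p)=0\}$, which is less than $1$ by Assumption I (ii), and let $p\downarrow p_0$.

If $p_0>0$, Lemma 1 gives $g\to0$. Then $\rho^R\to\infty$, while $\rho^W\le1/\alpha$.

If $p_0=0$, then $\rho^W\to1$. By Lemma 1, $p/g$ exceeds $1$ and weakly increases as $p$ falls, so $\liminf\rho^R>1$. $\blacksquare$

## 4. Optimal transfer rules: limited premium and winner-favored transfers

### 4.1. Limited premium transfers

A rule is a *$K$-limited premium* rule if every type below $\bar\theta$ pays at least $-K$ whenever she loses, where $K\ge0$. In this class, BH's solution is unaffected by the number of bidders.

**Proposition 3.** *For every $n\ge2$, the win-lose dependent rule with winning and losing payoffs*
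$$(w,l)=\begin{cases}(U_0(\theta),\,U_0(\theta))&\text{if }U_0(\theta)\le K,\\ \big(K+(U_0(\theta)-K)/G(\theta)^m,\ K\big)&\text{otherwise}\end{cases}$$
*is optimal among feasible $K$-limited premium rules. For $K=0$, it is the first-price auction.*

*Proof.* Since $w\ge l$, Proposition 1 (ii) gives feasibility. Consider any other feasible rule in the class, and let $\pi_k$ be an interior type's expected payoff given $N=k$. Maximizing revenue amounts to minimizing $\sum_k\pi_kB_k(p)$. By (2), this sum is at least $U_0(\theta)$.

If $U_0(\theta)>K$, then $g>0$. Since $\pi_k\le K$ for $k\ge1$, Proposition 2 (i) and (2) give
$$\sum_k(\pi_k-K)B_k(p)\ge\Big(\frac pg\Big)^m\sum_k(\pi_k-K)B_k(g)\ge\Big(\frac pg\Big)^m(U_0(\theta)-K).$$
In each case, the stated rule attains the relevant bound. $\blacksquare$

By Proposition 2 (i), the seller would most like to collect money from the winner. A limit on premiums allows this. The winner-favored constraint does not, and the next best rank is second place.

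### 4.2. Winner-favored transfers

Let $\alpha=1$ and $n\ge3$. The function $B_1$ rises strictly up to
$$\bar q:=1-\frac1m=\frac{n-2}{n-1}$$
and then falls strictly. For $p\in(0,1)$, let $p^*$ be the smallest solution of $B_1(q)=B_1(p)$. Thus $p^*=p$ if $p\le\bar q$, and $p^*<\bar q$ otherwise.

**Corollary 2.** *There is a threshold $\hat p\in(\bar q,1)$ such that the following rule is optimal in $\mathcal T_1^+$. Types with $F(\theta)\ge\hat p$ always pay $b(\theta)$. Types with $F(\theta)<\hat p$ pay only as runner-up, and then pay $b(\theta)/B_1(g)$, or zero if $g=0$. In the contamination model,*
$$\hat p=\frac{1-(1-\eta)^{n-2}}{1-(1-\eta)^{n-1}}.$$

*Proof.* Here $\rho^W=1$, and $B_1(p)>B_1(g)$ if and only if $g<p^*$. This holds for all $p\le\bar q$. On $[\bar q,1)$, the difference $p^*-g(p)$ is continuous and strictly decreasing. It is positive at $\bar q$ and negative near $1$, so it has a unique zero $\hat p$. Solving $B_1(p)=B_1((1-\eta)p)$ gives the formula. $\blacksquare$

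Thus the all-pay rule is kept for less than a fraction $1/(n-1)$ of types. Let $R_n^+$ denote the optimal revenue in $\mathcal T_1^+$.

**Proposition 4.** *Fix $P$ and $\eta$, and let $n\to\infty$.*

*(i) In the contamination model, $R_n^{AP}\sim\bar\theta(1-\eta)^{n-1}$ and $R_n^+\sim\bar\theta(1-\eta)/(\eta n)$.*

*(ii) Under relative entropy, $\log R_n^{AP}\sim-2\sqrt{\eta n}$ and $R_n^+\sim\bar\theta\log n/(\eta n)$.*

*Proof.* See Appendix B.

By the proof of Corollary 1, the all-pay auction is the best win-lose dependent rule in $\mathcal T_1$. Proposition 4 therefore also rules out an approximate extension of BH's reduction. In neither model do win-lose dependent rules secure a fraction of the optimum that is inverse polynomial in $n$.

## 5. Winner-favored transfers with subsidies

We now drop the nonnegativity constraint. Let $R_n$ be the supremum of revenue over feasible rules in $\mathcal T_1$, and define
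$$\bar R_n:=n\int_\Theta\big[\theta\max\{g,p^*\}^m-U_0(\theta)\big]\,dP(\theta),\qquad\delta:=\sup_\theta\,[F(\theta)-G(\theta)].$$
For large $n$, we use the condition that a bidder may greatly overestimate rare events:
$$\frac{1-g(1-s)}{s}\to\infty\quad\text{as }s\downarrow0.\tag{5}$$
Both cases of Example 1 satisfy (5). Under contamination, $1-g\ge\eta$. For a $\phi$-divergence, take $p=1-s$ and any constant $C>1$. Then
$$D(Q_{\theta,1-Cs}\|P)=s\phi(C)+(1-s)\,\phi\Big(\frac{1-Cs}{1-s}\Big)\to0.$$

**Theorem 2.** *(i) For every $n\ge3$,*
$$\bar R_n-nm\bar\theta\,\delta^2\big(1+\log(1+1/\delta)\big)\ \le\ R_n\ \le\ \bar R_n.$$
*(ii) Fix $P$ and $\Delta$, and assume (5). Suppose that either $\Pi=\Pi^{\rm IID}$, or $g(p)\to1$ as $p\uparrow1$. Then, as $n\to\infty$, both $R_n^{AP}$ and $R_n^+$ tend to zero, whereas*
$$R_n\to\kappa\bar\theta,\qquad\kappa:=1-\sum_{k=1}^\infty\frac{k^{k-1}}{(k+1)^{k+1}}\approx0.543.$$

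*Proof.* See Appendix C.

The lower bound in part (i) is achieved by an unconditional transfer together with a fine on the runner-up. To gauge its accuracy, fix $n$, let $\eta\to0$, and note that
$$\bar R_n-R_n^{AP}\ge n\underline\theta\int_0^{\bar q}p^{m-1}(p-g(p))\,dp.$$
Under contamination, the right side has order $\eta$, while the error in part (i) is $O(\eta^2\log(1/\eta))$. Under relative entropy, the $\chi^2$ bound and Pinsker's inequality give
$$\min\{p,\sqrt{\eta p(1-p)}\}\le p-g\le\sqrt{\eta/2}.$$
The two orders are then $\sqrt\eta$ and $O(\eta\log(1/\eta))$. In both models, the fine captures all but a vanishing share of the possible improvement over the all-pay auction.

Relative entropy satisfies $g(p)\to1$ (Appendix B), so part (ii) covers it for every $\Pi$ in Assumption I. The mechanism behind part (ii) uses one more instrument. Roughly, the seller pays a bonus to each of the top $k$ bidders, for a large constant $k$, and fines the runner-up. Under her worst-case belief, a bidder expects to finish far below rank $k$ and disregards both. Under beliefs that make the fine likely, she also expects the bonus. The bonus thus lets the seller levy a fine that does not shrink with $n$.

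## 6. Discussion

### 6.1. Related literature

*Auctions with ambiguity.* BH is the closest work. We take from it the divergence axioms, the classes of transfers, the sufficient condition in Proposition 1 and the form of the rule in Proposition 3. The lower bound on information rents is due to Bose et al. (2006); see also Bodoh-Creed (2012). Lo (1998) uses i.i.d. priors to compare sealed-bid formats, and Stong (2018) studies the all-pay auction and the war of attrition under ambiguity. In comparing formats for an ambiguity averse seller, Baik and Hwang (2022) consider independent and i.i.d. sets of priors and observe that these are not closed under rearrangement. The analogous failure for conditional expectations drives our results.

*Non-expected utility.* Gershkov et al. (2022) derive optimal static auctions under constant risk aversion. Ahn et al. (2026) show that dynamic mechanisms can extract nearly all surplus from a buyer with such preferences. There, a payoff is evaluated through its objective distribution alone. In our model, two events with the same reference probability can be evaluated very differently, which is why the particular rank matters.

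*Contests.* Charging only the runner-up is a many-bidder version of the sad loser auction of Riley and Samuelson (1981). Punishments and negative prizes are studied by Moldovanu et al. (2012) and Liu et al. (2018), and robust prize schedules under loss aversion by Ryvkin and Wu (2026). Our fine serves a different purpose: it is a side bet on competitors' reports, a device familiar from Crémer and McLean (1988). Here the bet is profitable because of ambiguity, although types are independent.

### 6.2. Conclusion

With independent priors and the efficient allocation, BH's optimality result for the first-price auction holds for any number of bidders, while their result for the all-pay auction holds only for two. Without subsidies, the optimal winner-favored rule charges most types only when they finish second. With subsidies, the optimal revenue tends to $\kappa\bar\theta$ under the conditions of Theorem 2.

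When subsidies are allowed, we have not determined the exact optimum for fixed $n$ and $\eta$, nor its limit for contamination priors with non-identical marginals. The optimal allocation rule under independent priors also remains open.

## Appendix A. Proofs for Section 2

*Proof of Lemma 1.* We use a closure property noted by BH. If $Q\in\Delta$ and $\bar Q$ has density $\mathbb E_P[dQ/dP\mid\mathcal E]$, then $\bar Q\in\Delta$. Indeed, D5 and D4 give
$$D(\bar Q\|P)=D(Q_{\mathcal E}\|P_{\mathcal E})\le D(Q\|P).$$

(i) Let $L=[\underline\theta,\theta]$. By the closure property, $Q\in\Delta$ implies $Q_{\theta,Q(L)}\in\Delta$. For $q\in[0,p]$,
$$Q_{\theta,q}=(1-q/p)\,Q_{\theta,0}+(q/p)\,P.$$
By D1 and D2, the divergence of this measure is continuous in $q$ and vanishes at $p$. Hence $g<p$ and $Q_{\theta,g}\in\Delta$.

Given $\epsilon\in(0,1)$, use the fact that $P$ is atomless to choose a set $C$ with $P(C\cap L)=\epsilon p$ and $P(C\setminus L)=\epsilon(1-p)$. Condition the density of $Q_{\theta,g}$ on the partition $\{C,\,L\setminus C,\,L^c\setminus C\}$. The new density equals $1$ on $C$ and is unchanged elsewhere. The resulting member of $\Delta$ gives $L$ probability $q=\epsilon p+(1-\epsilon)g$. Therefore $Q_{\theta,q}\in\Delta$.

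(ii) Let $0<p'<p<1$. Evaluating each of the two minimizing measures on the other's interval gives
$$g(p')\le g(p)\,\frac{p'}{p},\qquad g(p)\le g(p')+\frac{p-p'}{1-p'}.$$
Together with $0\le g(p)\le p$, these inequalities prove both claims. $\blacksquare$

## Appendix B. Proofs for Section 4

*Proof of Proposition 4.* **The all-pay auction.** Under contamination, $b$ is $(1-\eta)^m$ times the all-pay bid without ambiguity. Hence $R_n^{AP}$ is $(1-\eta)^m$ times the expected second-highest type, and that expectation tends to $\bar\theta$.

Under relative entropy, let $\psi(s):=1-g(1-s)$. For small $s$,
$$\psi\log\frac\psi s+(1-\psi)\log\frac{1-\psi}{1-s}=\eta.$$
This gives $\psi\log(1/s)\le\eta+\log2$, so $\psi\to0$. Substituting back,
$$\psi(s)\log(1/s)\to\eta.\tag{6}$$
The revenue $R_n^{AP}$ lies between $n\underline\theta J$ and $n\bar\theta J$, where
$$J:=\int_0^\infty\big(1-\psi(e^{-y})\big)^me^{-y}\,dy.$$
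Restricting the integral to $y\ge\sqrt{\eta m}$ gives $J\ge e^{-(2+o(1))\sqrt{\eta m}}$.

Conversely, fix $\epsilon\in(0,1)$. By (6), for $y$ above some $y_\epsilon$ the integrand is at most
$$e^{-(1-\epsilon)(\eta m/y+y)}\,e^{-\epsilon y}\le e^{-2(1-\epsilon)\sqrt{\eta m}}\,e^{-\epsilon y}.$$
The range $y\le y_\epsilon$ contributes at most $(1-e^{-y_\epsilon})^m$. Hence $\log J\sim-2\sqrt{\eta m}$.

**The optimal rule.** Let $S_n:=n\int_{\{G>0\}}b\rho^R\,dP$. By Theorem 1, $S_n\le R_n^+\le S_n+R_n^{AP}$, so it suffices to estimate $S_n$. Put $a(\theta):=b(\theta)/G(\theta)^m\le\bar\theta$ and substitute $p=1-\lambda/m$:
$$S_n=\frac n{m^2}\int_0^m a(\theta)\,\lambda\Big(1-\frac\lambda m\Big)^{m-1}\frac g{1-g}\,d\lambda,$$
where the integrand is zero if $g=0$.

For fixed $\lambda$, we have $\theta\to\bar\theta$. In both models, $G(z)/G(\theta)$ has a limit below $1$ for each $z<\bar\theta$. Therefore
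$$a(\theta)=\theta-\int_{\underline\theta}^\theta\big(G(z)/G(\theta)\big)^m\,dz\to\bar\theta.$$
Under contamination, $g/(1-g)$ converges to $(1-\eta)/\eta$ and is bounded by it. Under relative entropy, (6) and $\psi(s)\ge s$ show that $g/((1-g)\log m)$ converges to $1/\eta$ and is at most a constant times $1+|\log\lambda|$. Since $(1-\lambda/m)^{m-1}\le e^{-\lambda/2}$ and $\int_0^\infty\lambda e^{-\lambda}d\lambda=1$, dominated convergence gives both claims. $\blacksquare$

## Appendix C. Proofs for Section 5

Both lower bounds use the following construction. For an interior type $\theta$, numbers $f,c\ge0$ and an integer $k\ge3$, set
$$h(\mathbf q):=\Pr\nolimits_{\mathbf q}(N=0)-f\Pr\nolimits_{\mathbf q}(N=1)-c\Pr\nolimits_{\mathbf q}(N\ge k),$$
$$t_i(\theta,\cdot):=\theta h(\mathbf g)-U_0(\theta)+\theta f\,\mathbf 1\{N=1\}+\theta c\,\mathbf 1\{N\ge k\}.\tag{7}$$
This payment is winner-favored, and the truthful expected payoff is $U_0(\theta)+\theta[h(\mathbf q)-h(\mathbf g)]$. The conditions of Proposition 1 (ii) therefore hold for this type whenever $h(\mathbf q)\ge h(\mathbf g)$ for every $\mathbf q$ induced by $\Pi$. The choice $f=c=0$ gives the all-pay payment.

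### Proof of Theorem 2 (i)

**Upper bound.** Let $t\in\mathcal T_1$ be feasible, and put $q=\max\{g,p^*\}$. Since $q\in[p^*,p]$, we have $B_1(q)\ge B_1(p)$. By Proposition 2 (i), $B_k(q)\ge B_k(p)$ for every $k\ge1$. As $\tau_k\ge\tau_0$,
$$T_i(\theta)=\tau_0+\sum_{k\ge1}(\tau_k-\tau_0)B_k(p)\le\mathbb E_q[t_i(\theta,\cdot)]\le\theta q^m-U_0(\theta).$$
Integrating gives $R_n\le\bar R_n$.

**Lower bound.** For $p\le\bar q$, use (7) with $c=0$ and $f=g/(m(\bar q-g))$. These fines are bounded because $g(\bar q)<\bar q$. If $g=0$, then $f=0$; otherwise Proposition 2 (ii) applies. For $p>\bar q$, use the all-pay payment. The resulting rule is feasible.

Write $h(q)$ for $h(q,\dots,q)$. A type with $p\le\bar q$ falls short of the upper bound by $\theta[h(p)-h(g)]$. Direct differentiation gives
$$h'(q)=m\,q^{m-2}\,\bar q\,\frac{q-g}{\bar q-g}.$$
Since $z^2/(\bar q-p+z)$ increases in $z>0$,
$$h(p)-h(g)\le\frac{m(p-g)^2}{2(\bar q-g)}\le\frac{m\delta^2}{2(\bar q-p+\delta)}.$$
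The shortfall of these types thus integrates to at most $\tfrac12m\bar\theta\delta^2\log(1+1/\delta)$.

A type with $p>\bar q$ falls short by $\theta(\max\{g,p^*\}^m-g^m)\le m\bar\theta\delta$. This shortfall is zero unless $g<p^*<\bar q$, which requires $p<\bar q+\delta$. These types contribute at most $m\bar\theta\delta^2$. Summing over the $n$ bidders completes the proof. $\blacksquare$

### Proof of Theorem 2 (ii)

Index types by $\lambda=m(1-p)$, so that $n\,dP$ becomes $(n/m)\,d\lambda$. For $\lambda>0$, let $\lambda^-\le1\le\lambda^+$ be the smallest and largest solutions of $ye^{-y}=\lambda e^{-\lambda}$. By (5), uniformly for $\lambda$ in compact subsets of $(0,\infty)$,
$$m(1-g)\to\infty,\qquad g^m\to0,\qquad B_1(g)\to0,\qquad U_0(\theta)\to0,\qquad\theta\to\bar\theta.\tag{8}$$

**Step 1: nonnegative payments.** By Theorem 1, the optimal interim revenue in $\mathcal T_1^+$ is at most
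$$\bar\theta\max\Big\{g^m,\ p^{m-1}\frac{1-p}{1-g}\Big\}.$$
This tends to zero for each $\lambda$ and is at most $\bar\theta e^{-\lambda/2}$. Hence $0\le R_n^{AP}\le R_n^+\to0$.

**Step 2: the upper bound.** We claim that $(p^*)^m\to e^{-\lambda^+}$. For $\lambda\ge1$, this follows from $p^*=p$ and $\lambda^+=\lambda$.

For $\lambda<1$, take $1<y_1<\lambda^+<y_2$. Since $B_1(1-y/m)\to ye^{-y}$, for large $m$ we have
$$B_1(1-y_2/m)<B_1(p)<B_1(1-y_1/m).$$
As $B_1$ increases on $[0,\bar q]$, it follows that $y_1<m(1-p^*)<y_2$. This proves the claim.

Since $\max\{g,p^*\}^m\le p^m\le e^{-\lambda}$, part (i) and dominated convergence give
$$\limsup R_n\le\bar\theta\int_0^\infty e^{-\lambda^+}d\lambda.$$

To evaluate the integral, write $e^{-\lambda^+}=\int_{\lambda^+}^\infty e^{-y}dy$. The set $\{\lambda:\lambda^+\le y\}$ equals $[y^-,y]$ for $y\ge1$ and is empty for $y<1$. In both cases its length is $y-y^-$. The classical tree function series (Corless et al., 1996) states that, for $0\le z\le1/e$, the smallest solution of $ue^{-u}=z$ is $\sum_{k\ge1}k^{k-1}z^k/k!$. Taking $z=ye^{-y}$ and integrating term by term,
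$$\int_0^\infty e^{-\lambda^+}d\lambda=\int_0^\infty(y-y^-)e^{-y}\,dy=1-\sum_{k\ge1}\frac{k^{k-1}}{(k+1)^{k+1}}=\kappa.$$

**Step 3: the mechanism.** Fix $M>2$ and $\epsilon>0$, and let
$$\Lambda:=[1/M,\,1-1/M]\cup[1+1/M,\,M].$$
For $\lambda\in\Lambda$, put
$$f:=\frac1{\lambda^+-1},\qquad c:=fe^{-\lambda^+}+\epsilon.$$
Let $C$ bound both $f$ and $c$ on $\Lambda$. Choose $k\ge3$, independent of $n$, such that
$$\frac{6C}k\le\frac\epsilon2\qquad\text{and}\qquad\epsilon\,\frac{(k/2)^{k-2}}{(k-1)!}\ge C.\tag{9}$$
This is possible by Stirling's formula, since $e/2>1$. Types with $\lambda\in\Lambda$ pay according to (7). All other types make the all-pay payment.

**Step 4: feasibility for large $n$.** Fix a type with $\lambda\in\Lambda$. All estimates below are uniform over such types. By Assumption I (ii), $g>0$ for large $n$.

Let $S$ be the diagonal of $[g,1]^m$ if $\Pi=\Pi^{\rm IID}$, and the whole cube otherwise. Every prior induces a point of $S$. For $\mathbf q\in S$, define the odds $r_j:=(1-q_j)/q_j$ and their sum $\sigma:=\sum_jr_j$. Then
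$$\max_jr_j\le\omega_n(1+\sigma)\qquad\text{for a sequence }\omega_n\to0.\tag{10}$$
On the diagonal, take $\omega_n=1/m$. On the cube, take $\omega_n=1/g(1-M/m)-1$, which tends to zero by hypothesis. We show that $h(\mathbf q)\ge h(\mathbf g)$ on $S$.

*Case A: $\sigma<2k/3$.* We have $\Pr(N=1)=\sigma\Pr(N=0)$. By (10),
$$\Pr(N=0)=\prod_j(1+r_j)^{-1}=e^{-\sigma}+o(1).$$
The function $e^{-\sigma}(1-f\sigma)$ is minimized at $\sigma=1+1/f=\lambda^+$, where it equals $-fe^{-\lambda^+}=-c+\epsilon$. The mean and variance of $N$ are at most $\sigma$, so Chebyshev's inequality gives $\Pr(N\ge k)\le6/k$. By (9),
$$h(\mathbf q)\ge-c+\epsilon/2-o(1).$$
Under $\mathbf g$, the count $N$ is binomial with mean $m(1-g)\to\infty$. Hence $h(\mathbf g)=-c+o(1)$, and $h(\mathbf q)\ge h(\mathbf g)$ for large $n$.

*Case B: $\sigma\ge2k/3$.* By (10), for large $n$ we have $\sigma-k\max_lr_l\ge k/2$ throughout this region. Fix $j$, and let $s_\ell$ be the $\ell$-th elementary symmetric polynomial in $(r_l)_{l\ne j}$. Then $\Pr(N_j=\ell)=s_\ell\prod_{l\ne j}q_l$. For $2\le\ell\le k-1$,
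$$\ell\,s_\ell=\sum_{\substack{|I|=\ell-1\\ j\notin I}}\ \prod_{l\in I}r_l\sum_{l'\notin I\cup\{j\}}r_{l'}\ \ge\ s_{\ell-1}\big(\sigma-\ell\max_lr_l\big)\ \ge\ \frac k2\,s_{\ell-1}.$$
It follows that
$$\Pr(N_j=k-1)\ge\frac{(k/2)^{k-2}}{(k-1)!}\,\Pr(N_j=1).$$
Since $c\ge\epsilon$ and $f\le C$, equations (3) and (9) yield
$$\frac{\partial h}{\partial q_j}=(1+f)\Pr(N_j=0)-f\Pr(N_j=1)+c\Pr(N_j=k-1)\ge0.$$
Along the segment from $\mathbf q$ to $\mathbf g$, every coordinate weakly falls and $\sigma$ weakly rises. The segment therefore stays in $S$ and in Case B, and $h(\mathbf q)\ge h(\mathbf g)$.

By Proposition 1 (ii), the rule is feasible for all large $n$.

**Step 5: revenue.** For $\lambda\in\Lambda$, equations (7) and (8) give
$$T_i(\theta)\ge\theta\big[h(\mathbf g)+fB_1(p)\big]-U_0(\theta)\ \longrightarrow\ \bar\theta\,\big(f\lambda e^{-\lambda}-c\big)=\bar\theta\,\big(e^{-\lambda^+}-\epsilon\big),$$
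uniformly on $\Lambda$. The last equality uses $\lambda e^{-\lambda}=\lambda^+e^{-\lambda^+}$ and $f(\lambda^+-1)=1$. All other types make nonnegative payments, so
$$\liminf R_n\ge\bar\theta\int_\Lambda\big(e^{-\lambda^+}-\epsilon\big)\,d\lambda.$$
Letting $\epsilon\to0$ and then $M\to\infty$ gives $\liminf R_n\ge\kappa\bar\theta$. $\blacksquare$

## References

Ahn, D.S., Zhang, M., Zhang, M., 2026. Mechanism design beyond expected utility: Dynamic (in)consistency and full surplus extraction. arXiv:2612.38125.

Baik, S., Hwang, S.-H., 2021. Auction design with ambiguity: Optimality of the first-price and all-pay auctions. arXiv:2110.08563.

Baik, S., Hwang, S.-H., 2022. Revenue comparisons of auctions with ambiguity averse sellers. arXiv:2211.12669.

Bodoh-Creed, A.L., 2012. Ambiguous beliefs and mechanism design. Games and Economic Behavior 75, 518–537.

Bose, S., Ozdenoren, E., Pape, A., 2006. Optimal auctions with ambiguity. Theoretical Economics 1, 411–438.

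Corless, R.M., Gonnet, G.H., Hare, D.E.G., Jeffrey, D.J., Knuth, D.E., 1996. On the Lambert W function. Advances in Computational Mathematics 5, 329–359.

Crémer, J., McLean, R.P., 1988. Full extraction of the surplus in Bayesian and dominant strategy auctions. Econometrica 56, 1247–1257.

Gershkov, A., Moldovanu, B., Strack, P., Zhang, M., 2022. Optimal auctions: Non-expected utility and constant risk aversion. Review of Economic Studies 89, 2630–2662.

Gilboa, I., Schmeidler, D., 1989. Maxmin expected utility with non-unique prior. Journal of Mathematical Economics 18, 141–153.

Liu, B., Lu, J., Wang, R., Zhang, J., 2018. Optimal prize allocation in contests: The role of negative prizes. Journal of Economic Theory 175, 291–317.

Lo, K.C., 1998. Sealed bid auctions with uncertainty averse bidders. Economic Theory 12, 1–20.

Moldovanu, B., Sela, A., Shi, X., 2012. Carrots and sticks: Prizes and punishments in contests. Economic Inquiry 50, 453–462.

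Riley, J., Samuelson, W., 1981. Optimal auctions. American Economic Review 71, 381–392.

Ryvkin, D., Wu, Q., 2026. Robust prizes in all-pay contests with loss aversion. arXiv:2611.07419.

Stong, S., 2018. Ambiguity aversion in the all-pay auction and war of attrition. Journal of Public Economic Theory 20, 822–839.
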